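# Representation of Dominance Relations for Set Optimization Problems with Closed Improvement Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E\subseteq C\setminus\{0\}$ be a closed improvement set for a closed, convex, pointed and solid cone $C$ in a Banach space of dimension at least two. We ask which relations $R$ on a compact set $M$ arise when the values of a continuous compact-valued mapping are compared in the set order defined by $E$. If $E\subseteq\operatorname{int}C$, they are exactly the closed irreflexive relations with $R\circ R\subseteq\operatorname{int}R$. If $E$ contains a boundary point of $C$ near which $C$ is not a half-space, they are exactly the closed strict partial orders. Both conditions on $E$ are necessary when $M$ has at least three accumulation points. For uncountable $M$, varying $E$ and $C$ produces infinitely many intermediate classes. We describe the one that belongs to a single facet in dimension at least three. As an application, every such problem has the same minimal and weak minimal solutions, on all feasible subsets of $M$, as a convex-valued problem with three objectives and a fixed closed improvement set. Two objectives do not suffice in general.

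**Keywords** Set optimization · Improvement set · Dominance relation · Utility representation · Solution mapping

**Mathematics Subject Classification** 49J53 · 90C29 · 91B16 · 54F05

## 1 Introduction

In set optimization, one decision dominates another when its set of outcomes is smaller in a set order relation [14]. Such relations are usually built from a convex cone. Chicco et al. [3] introduced improvement sets in vector optimization, and Dhingra and Lalitha [4] and Mao et al. [17] used them to define lower and upper set order relations. The translated cones $e+C$, which describe approximate efficiency in the sense of Kutateladze [15], are the basic examples.

Recently, Peng et al. [21] studied stability and well-posedness for parametric problems ordered by an improvement set $E$. They motivate this setting by economic comparisons that are not preorders, and they note that the resulting relations are transitive but not reflexive. Their stability proofs turn on two more properties. For a continuous compact-valued objective, dominance with respect to $\operatorname{int}E$ is an open relation, and dominance with respect to a closed $E$ is a closed relation.

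In utility theory, a model is usually examined by finding all the preferences it can represent. Scott and Suppes [23] did this on finite sets for one utility with a constant threshold, and obtained the semiorders. Infinite sets are treated in [2], continuous representations in [11], and pairs of strict and nonstrict relations in [1]. Closed preorders on compact spaces are represented by families of continuous utilities [9, 18, 20], and Evren [8] represented strict preferences on lotteries by compact families of expected utilities.

Work on set-valued objectives has gone in the opposite direction, starting from a given mapping. Munari [19] derived multi-utility representations from set-valued risk measures, and Hamel [12] analyzed two-stage decisions through set relations. Eichfelder et al. [7] approximated set optimization problems by multiobjective problems of growing size, with exact equivalence for special classes.

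This leaves a basic question about the model of [21] which, to our knowledge, has not been considered: *Are transitivity and the above topological properties the only laws that an improvement set imposes on dominance? If not, which further laws hold, and how do they depend on $E$?*

We show that the answer depends on how $E$ touches the boundary of $C$. Call a boundary point *flat* if $C$ coincides with a half-space near it. For closed $E\subseteq C\setminus\{0\}$, an objective space $Y$ with $\dim Y\ge2$, and continuous compact-valued objectives on a compact set $M$, the dominance relations are exactly the closed irreflexive relations $R$ that obey the following law.

| Position of $E$ | Law |
|---|---|
| $E\subseteq\operatorname{int}C$ | $R\circ R\subseteq\operatorname{int}R$ |
| $E$ meets $\operatorname{bd}C$, but only in flat points of one facet, and $\dim Y\ge3$ | $R\circ R\subseteq\{(x,y):f(x)\le g(y)\}\subseteq R$ for some $m$ and continuous $f,g:M\to\mathbb R^m$ |
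| $E$ contains a nonflat point of $\operatorname{bd}C$ | $R\circ R\subseteq R$ |

If $M$ has at least three accumulation points, no other $E$ gives the first or the last class. In these two cases we also characterize jointly the relations for $E$ and $\operatorname{int}E$, in both the lower and the upper order. This yields an exact reduction of every problem to three objectives. For the improvement sets outside the table we do not obtain a full description. We prove that, on an uncountable $M$, their relations determine the number of facets touched.

Sect. 2 fixes the notation and derives the necessary conditions. Sect. 3 contains the representation theorems and the reduction of the number of objectives. Sect. 4 compares the classes that belong to different improvement sets, and Sect. 5 concludes.

## 2 Preliminaries

Let $X$ and $Y$ be real Banach spaces with $\dim Y\ge2$, let $B_Y$ be the open unit ball of $Y$, and let $M\subseteq X$ be nonempty and compact. Let $C\subseteq Y$ be a closed, convex and pointed cone, and fix a point $k\in\operatorname{int}C$. An *improvement set* is a nonempty set $E$ with $0\notin E$ and $E+C=E$. As in [21], we assume $E\subseteq C$. **In addition, $E$ is always closed.** We often use the inclusions

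$$E+\operatorname{int}C\subseteq\operatorname{int}E,\qquad \operatorname{int}E+C\subseteq\operatorname{int}E,\qquad B+tk\subseteq\operatorname{int}E,\tag{2.1}$$

the last of which holds for each bounded $B\subseteq Y$ and all large $t$.

For $G\in\{E,C\}$ and nonempty $A,B\subseteq Y$, put

$$A\le_G^lB\iff B\subseteq A+G,\qquad A\le_G^uB\iff A\subseteq B-G.$$

The relations $\ll_G^l$ and $\ll_G^u$ are obtained by replacing $G$ with $\operatorname{int}G$.

A mapping $F:M\rightrightarrows Y$ is called *admissible* if it is Berge continuous and has nonempty compact values. For such values, Berge continuity is equivalent to continuity in the Hausdorff distance, and it makes $F(M)=\bigcup_xF(x)$ compact. For $i\in\{l,u\}$, the *dominance relations* of $F$ are

$$R_G^i(F)=\{(x,y):F(x)\le_G^iF(y)\},\qquad P_G^i(F)=\{(x,y):F(x)\ll_G^iF(y)\}.$$

Topological notions for relations refer to $M\times M$. We write $\Delta$ for the diagonal, and $R\circ P$ for the set of all $(x,y)$ such that $(x,z)\in R$ and $(z,y)\in P$ for some $z$. The definitions give

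$$R_G^u(F)=R_G^l(-F)^{-1},\qquad P_G^u(F)=P_G^l(-F)^{-1}.\tag{2.2}$$

**Definition 2.1** An *order pair* $(R,P)$ on $M$ consists of a closed transitive relation $R$ and an open irreflexive relation $P\subseteq R$ with $(R\circ P)\cup(P\circ R)\subseteq P$. It is called

- (i) *reflexive* if $R$ is reflexive;
- (ii) *strict* if $R$ is irreflexive;
- (iii) a *threshold pair* if it is strict and $R\circ R\subseteq P$.

The algebraic conditions on an order pair are essentially those of the causal spaces of Kronheimer and Penrose [13]. Each of the three kinds is preserved when both relations are inverted.

**Proposition 2.1** *Let $F$ be admissible and $i\in\{l,u\}$. Then $(R_C^i(F),P_C^i(F))$ is a reflexive order pair and $(R_E^i(F),P_E^i(F))$ is a strict order pair. The latter is a threshold pair if $E\subseteq\operatorname{int}C$.*

*Proof* By (2.2), we may take $i=l$. The composition rules follow from $G+C=G$ and the first two inclusions in (2.1), which also hold for $C$. The compact set $F(x)$ has a minimal point with respect to $C$ [16], and this point is not in $F(x)+(C\setminus\{0\})$. This gives the irreflexivity assertions.

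For the topological assertions we use sequential arguments like those in [21, Sect. 3]. Let $(x_n,y_n)\to(x,y)$.

Suppose that $F(y_n)\subseteq F(x_n)+G$ for all $n$, and let $q\in F(y)$. Choose $q_n\in F(y_n)$ with $q_n\to q$, and $p_n\in F(x_n)$ with $q_n-p_n\in G$. A cluster point $p$ of $\{p_n\}$ lies in $F(x)$ and satisfies $q-p\in G$. Hence $R_G^l(F)$ is closed.

Suppose instead that $q_n\in F(y_n)\setminus(F(x_n)+\operatorname{int}G)$. Along a subsequence, $q_n\to q\in F(y)$. Every $p\in F(x)$ is a limit of points $p_n\in F(x_n)$, so $q-p\notin\operatorname{int}G$. Hence $P_G^l(F)$ is open. $\square$

**Remark 2.1** For nonempty $K\subseteq M$, consider the problem

$$\min\{F(x):x\in K\}.\tag{SOP}$$

Its set $E_i(F,K)$ of $E$-$i$-minimal solutions consists of the points $y\in K$ with $(x,y)\notin R_E^i(F)$ for all $x\in K$. The set $W_i(F,K)$ of weak $E$-$i$-minimal solutions is obtained in the same way from $P_E^i(F)$; see [21, Lemma 2.1 and Proposition 2.2]. Conversely, two-point sets $K$ recover both relations. Thus two problems have the same dominance relations if and only if they have the same solution mappings.

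At each $e\in\operatorname{bd}C$ there is a *supporting functional*, by which we mean $\ell\in Y^*$ with $\ell\ge0$ on $C$, $\ell(e)=0$ and $\ell(k)=1$.

**Definition 2.2** A point $e\in\operatorname{bd}C$ is *flat* if it has a supporting functional $\ell$ and a neighbourhood $V$ such that $\{y\in V:\ell(y)\ge0\}\subseteq C$. We then call $C\cap\ker\ell$ a *facet*. The improvement set $E$ is

- (i) *interior* if $E\subseteq\operatorname{int}C$;
- (ii) *flat* if $E\cap\operatorname{bd}C$ is nonempty and consists of flat points;
- (iii) *nonflat* otherwise.

At a flat point the supporting functional is unique, since any other one must vanish on $\ker\ell$. If $E$ is interior or flat, let $\mathcal L(E)$ be the set of supporting functionals at the points of $E\cap\operatorname{bd}C$, and let $\kappa(E)\in\{0,1,\dots,\infty\}$ be their number.

A point of $\mathbb R^m_+$ is flat exactly when it has one zero coordinate. In particular, there is no nonflat $E$ when $\dim Y=2$. The Lorentz cone in $\mathbb R^m$, $m\ge3$, has no flat points.

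Given a preorder $Q$, a function $v$ is *increasing* if $v(x)\le v(y)$ for all $(x,y)\in Q$.

**Lemma 2.2** *Let $Q$ be a closed preorder on $M$.*

- (i) [18, 20] *If $A,B\subseteq M$ are closed and $(B\times A)\cap Q=\emptyset$, then some continuous increasing $v:M\to[0,1]$ equals $0$ on $A$ and $1$ on $B$.*
- (ii) (cf. [22]) *Let $\alpha\le\beta$ be bounded increasing functions, with $\alpha$ upper and $\beta$ lower semicontinuous. Then $\alpha\le\varphi\le\beta$ for some continuous increasing $\varphi$.*

*Proof* Part (i) is Nachbin's separation theorem. We recall how (ii) follows. Let $|\alpha|,|\beta|\le c$, let $\varepsilon>0$, and put $t_j=-c+j\varepsilon$. For $1\le j\le\lceil2c/\varepsilon\rceil$, take $v_j$ from (i), equal to $0$ on $\{\beta\le t_{j-1}\}$ and to $1$ on $\{\alpha\ge t_j\}$. Then $\psi=-c+\varepsilon\sum_jv_j$ satisfies $\alpha-\varepsilon\le\psi\le\beta+\varepsilon$. Repeat this with $\max\{\alpha,\psi-\varepsilon\}$, $\min\{\beta,\psi+\varepsilon\}$ and $\varepsilon/2$, and so on. The nested bounds shrink to a function $\varphi$, which is the uniform limit of the functions $\psi$. $\square$

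## 3 Representation of Order Pairs

In this section we prove converses to Proposition 2.1. For a closed transitive relation $R$, the word "increasing" refers to the closed preorder $Q=R\cup\Delta$.

Let $\Sigma=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. For $\sigma\ne\tau$ in $\Sigma$, let $n(\sigma,\tau)$ be the first index at which they differ. The numbers $t_\sigma=\sum_n\sigma_n3^{-n}\in[0,\frac12]$ satisfy

$$t_\sigma-t_\tau\ge\tfrac12\,3^{-n}\quad\text{if }n=n(\sigma,\tau)\text{ and }\sigma_n=1.\tag{3.1}$$

The first lemma represents both members of an order pair by one compact family of utilities, which can be made to depend arbitrarily weakly on its parameter.

**Lemma 3.1** *Let $(R,P)$ be an order pair and let $\eta_n>0$ for $n\in\mathbb N$. There is a continuous function $(\sigma,x)\mapsto u_\sigma(x)$ on $\Sigma\times M$ with the following properties.*

- (i) *The number $\min_{\sigma}\,(u_\sigma(y)-u_\sigma(x))$ is positive on $P$, zero on $Q\setminus P$, and negative outside $Q$.*
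- (ii) *$|u_\sigma(x)-u_\tau(x)|\le\eta_{n(\sigma,\tau)}$ for all $x\in M$ and $\sigma\ne\tau$.*

*Proof* For a pair $v=(v_0,v_1)$ of continuous increasing functions from $M$ to $[0,1]$, put

$$m_v(x,y)=\min\{v_0(y)-v_0(x),\ v_1(y)-v_1(x)\}.$$

Then $m_v\ge0$ on $Q$. Call $v$ *good* if $m_v\le0$ outside $P$.

If $(a,b)\notin Q$, Lemma 2.2(i) gives $v_0$ with $v_0(a)=1$ and $v_0(b)=0$. The pair $v=(v_0,0)$ is good and $m_v(a,b)<0$.

Let $(a,b)\in P$. The product of the compact sets $\{x:(x,a)\in Q\}$ and $\{y:(b,y)\in Q\}$ lies in $P$. Hence these sets have open neighbourhoods $U$ and $V$ with $U\times V\subseteq P$, and $U\cap V=\emptyset$ because $P$ is irreflexive. By Lemma 2.2(i), we can choose $v$ with

$$v_0(a)=0,\quad v_0=1\text{ on }M\setminus U,\qquad v_1(b)=1,\quad v_1=0\text{ on }M\setminus V.$$

Then $m_v(a,b)=1$. If $(x,y)\notin P$, then $v_0(x)=1$ or $v_1(y)=0$, so $v$ is good.

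By the Lindelöf property, there is a sequence of good pairs $v^n$ such that the open sets $\{m_{v^n}>0\}$ cover $P$ and the open sets $\{m_{v^n}<0\}$ cover the complement of $Q$. Put $\varepsilon_n=2^{-n}\min\{\eta_1,\dots,\eta_n\}$ and $u_\sigma=\sum_n\varepsilon_nv^n_{\sigma_n}$. This function is jointly continuous and satisfies (ii). Since the digits $\sigma_n$ can be chosen independently,

$$\min_\sigma\,(u_\sigma(y)-u_\sigma(x))=\sum_n\varepsilon_nm_{v^n}(x,y),$$

and (i) follows. $\square$

The second lemma isolates a pair of decisions that is not joined by a chain of two steps.

**Lemma 3.2** *Let $R$ be closed, irreflexive and transitive, and let $(a,b)\notin R\circ R$. There are a neighbourhood $N$ of $(a,b)$, a continuous increasing $h:M\to\mathbb R$ and a continuous $\chi:M\to[0,1]$ such that*

- (i) *$h(y)\le h(x)$ for all $(x,y)\in N$;*
- (ii) *every $(x,y)\in R$ satisfies $h(y)-h(x)\ge1$ or $\chi(y)-\chi(x)=1$.*

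*If $a=b$, one can take $\chi=0$.*

*Proof* Since $R\circ R$ is compact, $a$ and $b$ have closed neighbourhoods $A$ and $B$ such that $N=A\times B$ misses $R\circ R$. If $a\ne b$, take them disjoint, choose $\chi$ equal to $0$ on an open set $U\supseteq A$ and to $1$ on an open set $V\supseteq B$, and put $O=U\times V$. If $a=b$, take them so small that $N\cap R=\emptyset$, and put $\chi=0$ and $O=\emptyset$. In both cases $R\cap N\subseteq O$.

Let $(x,y)\in R\setminus O$. There cannot be both $a'\in A$ with $(a',x)\in Q$ and $b'\in B$ with $(y,b')\in Q$. Indeed, $(a',b')\notin R\circ R$ would force $(x,y)=(a',b')\in O$. Also $(y,x)\notin Q$. So Lemma 2.2(i) gives a continuous increasing $v:M\to[0,1]$ with $v(x)=0$ and $v(y)=1$, and with either $v=1$ on $A$ or $v=0$ on $B$. In either case $v$ satisfies (i).

As $R\setminus O$ is compact, a finite sum of such functions has an increment bounded away from zero on $R\setminus O$. A positive multiple of this sum is the required $h$. $\square$

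Taking $a=b$, we obtain for every $a\in M$ a continuous function $h$ such that

$$h(y)-h(x)\ge1\ \text{ for all }(x,y)\in R,\qquad h=0\ \text{ near }a.\tag{3.2}$$

Our first theorem shows that every closed improvement set realizes all threshold pairs, and does so in a plane.

**Theorem 3.3** *Let $Y_0$ be a two-dimensional subspace of $Y$ containing $k$.*

- (a) *Every threshold pair on $M$ equals $(R_E^l(F),P_E^l(F))$ for some admissible $F:M\rightrightarrows Y_0$. If $E$ is convex, then $F$ can be chosen with convex values.*
- (b) *Every reflexive order pair on $M$ equals $(R_C^l(F),P_C^l(F))$ for some admissible $F:M\rightrightarrows Y_0$ with convex values.*

*Proof* (a) Choose coordinates in $Y_0$ such that $C\cap Y_0=\mathbb R^2_+$ and $k=(1,1)$. For $s\in I=[\frac14,\frac34]$, put

$$\xi_s(d)=sd_1+(1-s)d_2,\qquad a_s=((1-s)^2,s^2).$$

Then $\xi_s(k)=1$ and $\xi_s(a_s-a_t)=-(s-t)^2$. By (2.1), $E\cap Y_0$ is a nonempty closed subset of $\mathbb R^2_+$, so $\xi_s$ attains a minimum $\mu(s)\ge0$ on it. The set

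$$T=\{(s,e)\in I\times(E\cap Y_0):\xi_s(e)=\mu(s)\}$$

is closed and bounded, hence compact. For $d\in Y_0$ we have

$$d\in E\ \Rightarrow\ \xi_s(d)\ge\mu(s),\qquad d\in\operatorname{int}E\ \Rightarrow\ \xi_s(d)>\mu(s).\tag{3.3}$$

By (2.1), there is $L>0$ such that $\theta e+tk\in\operatorname{int}E$ whenever $(s,e)\in T$, $|\theta|\le1$ and $t\ge L$.

Let $(R,P)$ be a threshold pair. The complement of $P$ is compact and misses $R\circ R$. Cover it by neighbourhoods $N_1,\dots,N_r$ from Lemma 3.2, with functions $h_j$ and $\chi_j$. Take $u$ from Lemma 3.1 with $\eta_n=9^{-n}$. The formula

$$s(j,\sigma)=\frac14+\frac{j-1+t_\sigma}{2r}$$

defines a homeomorphism of $\{1,\dots,r\}\times\Sigma$ onto a compact set $S\subseteq I$. For $s=s(j,\sigma)$, write $\chi_s=\chi_j$ and $g_s=u_\sigma+Lh_j$. There is $\rho>0$ such that

$$|g_s(x)-g_t(x)|\le\rho(s-t)^2\qquad\text{for all }s,t\in S,\ x\in M.\tag{3.4}$$

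For parameters with the same $j$, this follows from (3.1) and Lemma 3.1(ii). For different $j$, it holds because $g$ is bounded and $|s-t|\ge1/(4r)$. Define

$$F(x)=\{\rho a_s+\chi_s(x)e+g_s(x)k:\ (s,e)\in T,\ s\in S\}.$$

This mapping is admissible, since it is parametrized continuously by a fixed compact set.

Let $(x,y)\in R$. The points of $F(y)$ and $F(x)$ with the same parameter $(s,e)$, where $s=s(j,\sigma)$, differ by

$$(\chi_j(y)-\chi_j(x))e+\big[L(h_j(y)-h_j(x))+u_\sigma(y)-u_\sigma(x)\big]k.$$

If $h_j(y)-h_j(x)\ge1$, this vector lies in $\operatorname{int}E$ by the choice of $L$. Otherwise it equals $e+tk$ with $t\ge u_\sigma(y)-u_\sigma(x)\ge0$. It then lies in $E$, and in $\operatorname{int}E$ if $(x,y)\in P$. Therefore

$$R\subseteq R_E^l(F),\qquad P\subseteq P_E^l(F).\tag{3.5}$$

Now let $(x,y)\notin P$, say $(x,y)\in N_j$. Choose $\sigma$ minimizing $\delta=u_\sigma(y)-u_\sigma(x)$. Then $\delta\le0$, and $\delta<0$ if $(x,y)\notin Q$. Put $s=s(j,\sigma)$ and let $q\in F(y)$ have a parameter of the form $(s,e)$. For any $p\in F(x)$, with parameter $(t,e')$, we have $\xi_s(e')\ge0$. So (3.4) and Lemma 3.2(i) give

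$$\begin{aligned}\xi_s(q-p)&\le-\rho(s-t)^2+\mu(s)+g_s(y)-g_t(x)\\&\le\mu(s)+g_s(y)-g_s(x)\le\mu(s)+\delta.\end{aligned}\tag{3.6}$$

By (3.3), $(x,y)\notin P_E^l(F)$, and $(x,y)\notin R_E^l(F)$ if $(x,y)\notin Q$. Since $R_E^l(F)$ is irreflexive, both inclusions in (3.5) are equalities.

If $E$ is convex, so is $\operatorname{int}E$, and (3.5) remains true for the admissible mapping $\operatorname{conv}F$. The bound $\xi_s(q-p)\le\mu(s)+\delta$ extends to $p\in\operatorname{conv}F(x)$ by linearity. Thus $\operatorname{conv}F$ induces the same pair.

(b) Use the same construction with $C$ in place of $E$, with $r=1$, $N_1=M\times M$ and $h_1=\chi_1=0$. Now $\mu=0$ and $Q=R$. Points with the same parameter differ by $(u_\sigma(y)-u_\sigma(x))k$, which gives (3.5) for $C$. The reverse inclusions follow from (3.6), and we may pass to convex hulls as before. $\square$

**Remark 3.1** Take $E=(1,1)+\mathbb R^2_+$ and a convex-valued $F$ in Theorem 3.3(a), and put $w_s(x)=\min_{p\in F(x)}\xi_s(p)$ for $s\in[0,1]$. By the separation theorem,

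$$R=\{(x,y):w_s(x)+1\le w_s(y)\ \ \forall s\},\qquad P=\{(x,y):w_s(x)+1<w_s(y)\ \ \forall s\}.$$

Conversely, these formulas define a threshold pair for any continuous $w$ on $[0,1]\times M$. This is a continuous multi-utility counterpart of the Scott–Suppes theorem. Unlike the single-utility results in [2, 11, 23], it needs no semiorder axioms. Encoding order coordinates by convex planar figures is a familiar idea for finite orders [10]. Lemma 3.1 is what allows infinitely many coordinates and two relations at once.

One nonflat boundary point in $E$ removes the threshold condition.

**Theorem 3.4** *Let $E$ be nonflat. There is a subspace $Y_1\ni k$ of dimension at most three such that every strict order pair on $M$ equals $(R_E^l(F),P_E^l(F))$ for some admissible $F:M\rightrightarrows Y_1$.*

*Proof* Let $e_0\in E\cap\operatorname{bd}C$ be a point that is not flat, and let $\ell$ be a supporting functional at $e_0$. We claim that some $w\in\ker\ell$ satisfies

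$$e_0+tw\notin C\qquad\text{for all }t>0.\tag{3.7}$$

Otherwise the closed convex set $\{w\in\ker\ell:e_0+w\in C\}$ is absorbing in the Banach space $\ker\ell$, and so it is a neighbourhood of zero there. For $y$ near $e_0$ with $\ell(y)\ge0$, we would get $y=(y-\ell(y)k)+\ell(y)k\in C$, and $e_0$ would be flat. This proves the claim. Put $Y_1=\operatorname{span}\{e_0,w,k\}$.

By (3.7) and compactness, there are numbers $\gamma_n>0$ with $\gamma_{n+1}\le\gamma_n/3$ such that

$$e_0+tw+\beta k\notin C\qquad\text{if }\ \tfrac12\,3^{-n}\le t\le1\ \text{ and }\ \beta\le2\gamma_n.\tag{3.8}$$

Put $r_\sigma=\sum_n\sigma_n\gamma_n$. If $n=n(\sigma,\tau)$ and $\sigma_n=1$, then $\gamma_n/2\le r_\sigma-r_\tau\le3\gamma_n/2$.

Let $(R,P)$ be a strict order pair. Take $u$ from Lemma 3.1 with $\eta_n=\gamma_n/4$, take $h$ from (3.2), and let $L>\max h-\min h$. Define

$$f_\sigma(x)=h(x)e_0+L\big[t_\sigma w+(r_\sigma+u_\sigma(x))k\big],\qquad F(x)=\{f_\sigma(x):\sigma\in\Sigma\}.$$

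Then $F$ is admissible. For $(x,y)\in R$, the vector

$$f_\sigma(y)-f_\sigma(x)=(h(y)-h(x))e_0+L(u_\sigma(y)-u_\sigma(x))k$$

lies in $E$, and it lies in $\operatorname{int}E$ if $(x,y)\in P$. So (3.5) holds.

Let $(x,y)\notin P$, and choose $\sigma$ minimizing $\delta=u_\sigma(y)-u_\sigma(x)\le0$. Let $\tau\ne\sigma$ and $n=n(\sigma,\tau)$. Since $h(y)-h(x)\le L$, we have $f_\sigma(y)-f_\tau(x)\in Ld-C$, where

$$d=e_0+(t_\sigma-t_\tau)w+\beta k,\qquad \beta=r_\sigma-r_\tau+u_\sigma(y)-u_\tau(x)\le r_\sigma-r_\tau+\gamma_n/4.$$

If $\sigma_n=1$, then $d\notin C$ by (3.1) and (3.8). If $\sigma_n=0$, then $\ell(d)=\beta<0$, so again $d\notin C$. Hence $f_\sigma(y)-f_\tau(x)\notin C$ for all $\tau\ne\sigma$.

Finally, $\ell(f_\sigma(y)-f_\sigma(x))=L\delta$. Therefore $f_\sigma(y)\notin F(x)+\operatorname{int}E$, and $f_\sigma(y)\notin F(x)+E$ if $(x,y)\notin Q$. As $R_E^l(F)$ is irreflexive, equality holds in (3.5). $\square$

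The lower and upper relations turn out to place no restriction on each other.

**Corollary 3.5** *In Theorems 3.3 and 3.4, the mapping $F$ can be chosen so that, in addition, its upper dominance relations form any prescribed pair of the same kind.*

*Proof* By these theorems and (2.2), there are mappings $F_1$ with the prescribed lower pair and $F_2$ with the prescribed upper pair, both with values in the stated subspace. Choose $t$ with $F_2(M)-F_1(M)+tk\subseteq C$, and put $F(x)=F_1(x)\cup(F_2(x)+tk)$. Then

$$F(x)+C=F_1(x)+C,\qquad F(x)-C=F_2(x)+tk-C.$$

The lower relations depend only on the sets $F(x)+C$, and the upper relations only on the sets $F(x)-C$. If $F_1$ and $F_2$ have convex values, the same identities hold for $\operatorname{conv}F$. $\square$

**Corollary 3.6** *Let $F:M\rightrightarrows Y$ be admissible. In each of the following cases there is an admissible convex-valued $\hat F:M\rightrightarrows\mathbb R^m$ such that $R^i_G(F)=R^i_{\hat G}(\hat F)$ and $P^i_G(F)=P^i_{\hat G}(\hat F)$ for both $i=l$ and $i=u$:*

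- (a) *$G=C$, $m=2$ and $\hat G=\mathbb R^2_+$;*
- (b) *$G=E$ is interior, $m=2$ and $\hat G=(1,1)+\mathbb R^2_+$;*
- (c) *$G=E$ is arbitrary, $m=3$ and $\hat G=(1,0,0)+\mathbb R^3_+$.*

*Proof* Cases (a) and (b) follow from Proposition 2.1, Theorem 3.3 and Corollary 3.5. For (c), let $(R,P)$ be any strict order pair. Theorem 3.3(b) represents $(R\cup\Delta,P)$ by a convex-valued $F_0:M\rightrightarrows\mathbb R^2$ ordered by $\mathbb R^2_+$. With $h$ from (3.2), the mapping $x\mapsto\{2h(x)\}\times F_0(x)$ has lower pair $(R,P)$ with respect to $\hat G$. The proof of Corollary 3.5 then combines the lower and upper pairs of $F$. $\square$

**Remark 3.2** By Remark 2.1, $F$ and $\hat F$ have the same solution mappings for every parametric constraint $K(\lambda)\subseteq M$. They therefore share the continuity and openness properties studied in [21, Sect. 3].

In cases (b) and (c), generalized Levitin–Polyak well-posedness [21, Definition 4.1] is also preserved, for the lower order and a closed feasible set $K\subseteq M$. It requires a cluster point in $E_l(F,K)$ for every sequence $\{x_n\}\subseteq M$ such that

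$$d(x_n,K)\le\varepsilon_n\downarrow0,\qquad F(x_n)\le_E^lF(y_n)+\varepsilon_nk\quad\text{for some }y_n\in E_l(F,K).$$

By the limit argument of Proposition 2.1, each cluster point $x$ lies in $K$ and satisfies $(x,y)\in R_E^l(F)$ for some $y\in\operatorname{cl}E_l(F,K)$. Conversely, for such $x$ and $y$ the constant sequence $x_n=x$ qualifies, because $y_n\to y$ implies $F(y_n)+\varepsilon_nk\subseteq F(y)+C$ for suitable $\varepsilon_n\downarrow0$. So well-posedness depends only on $R_E^l(F)$ and $K$.

Unlike the vectorization in [7], this reduction is always exact and has a fixed number of objectives. However, it remains set-valued, and it need not preserve convexity or smoothness in $x$.

## 4 Comparison of Improvement Sets

Let $\mathcal R(E)$ be the set of all relations $R_E^l(F)$ with $F:M\rightrightarrows Y$ admissible. By (2.2), the upper relations are their inverses, and the theorems below hold for them as well.

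### 4.1 The Smallest and the Largest Class

Let $\mathcal R_{\max}$ consist of all closed, irreflexive and transitive relations on $M$, and let $\mathcal R_{\min}$ consist of those with $R\circ R\subseteq\operatorname{int}R$.

**Theorem 4.1** *We always have $\mathcal R_{\min}\subseteq\mathcal R(E)\subseteq\mathcal R_{\max}$. Moreover:*

- (a) *if $E$ is interior, then $\mathcal R(E)=\mathcal R_{\min}$;*
- (b) *if $E$ is nonflat, then $\mathcal R(E)=\mathcal R_{\max}$.*

*If $M$ has at least three accumulation points, the converses of* (a) *and* (b) *hold.*

The converse of (b) rests on a combinatorial restriction. Call a triple $(x,z,y)$ a *hook* of $R$ if $(z,y)\in R$ and $(x,y)\notin R$. An *$n$-crown* is a family of hooks $(x_j,z_j,y_j)$, $1\le j\le n$, with $(x_i,z_j)\in R$ for all $i\ne j$. This is the standard example of Dushnik and Miller [6] with one added level.

**Lemma 4.2** *Let $E$ be interior or flat, let $F$ be admissible, and let $R=R_E^l(F)$. For each $(x,y)\notin R$, fix $q(x,y)\in F(y)\setminus(F(x)+E)$. The hooks of $R$ can be coloured with finitely many colours, each colour $\gamma$ carrying a functional $\ell_\gamma\in\mathcal L(E)\cup\{0\}$, so that the following holds. If $(x,z,y)$ and $(x',z',y')$ both have colour $\gamma$ and $(x',z)\in R$, then*

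$$\ell_\gamma(q(x',y'))<\ell_\gamma(q(x,y)).\tag{4.1}$$

*In particular, $R$ has no $n$-crown when $n$ exceeds the number of colours.*

*Proof* We may assume that $R\ne\emptyset$. The set $K=E\cap(F(M)-F(M))$ is compact. For each $c\in K$ there are $\delta_c>0$ and $\ell_c\in\mathcal L(E)\cup\{0\}$ with

$$\{d\in c+2\delta_cB_Y:\ell_c(d)\ge0\}\subseteq C,$$

where $\ell_c=0$ if $c\in\operatorname{int}C$. Cover $K$ by finitely many balls $c+\delta_cB_Y$, and let $\delta$ be their least radius. Cover $F(M)$ by finitely many sets of diameter less than $\delta$.

For a hook $(x,z,y)$, write $q=q(x,y)=w+e$ with $w\in F(z)$ and $e\in K$. Its colour consists of one of the balls $c+\delta_cB_Y$ containing $e$ and one of the sets containing $q$. The colour carries the functional $\ell_c$.

Let $(x',z',y')$ have the same colour, put $q'=q(x',y')$, and suppose that $(x',z)\in R$. Then $w=p+e'$ with $p\in F(x')$ and $e'\in E$. By the choice of $q'$,

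$$e'+(e+q'-q)=q'-p\notin E.$$

Hence $e+q'-q\notin C$. This vector lies in $c+2\delta_cB_Y$, so $\ell_c(e+q'-q)<0$. Since $\ell_c(e)\ge0$, we obtain (4.1).

Two hooks of a crown with the same colour would satisfy (4.1) in both directions, which is impossible. $\square$

*Proof of Theorem 4.1* If $R\in\mathcal R_{\min}$, then $(R,\operatorname{int}R)$ is a threshold pair. If $R\in\mathcal R_{\max}$, then $(R,\emptyset)$ is a strict order pair. So the inclusions, (a) and (b) follow from Proposition 2.1 and Theorems 3.3 and 3.4.

Now let $x_\infty,z_\infty,y_\infty$ be distinct accumulation points of $M$, and let $D$ be the set of these three points.

Suppose that $E$ contains a point $e_0\in\operatorname{bd}C$. Choose a continuous $h$ with values $0,1,2$ at $x_\infty,z_\infty,y_\infty$, and put

$$F(x)=\{h(x)e_0-d(x,D)k\},\qquad R=R_E^l(F).$$

Then $(x_\infty,y_\infty)\in R\circ R$. A supporting functional at $e_0$ shows that $(x_\infty,y)\notin R$ for all $y\notin D$. Thus $R\notin\mathcal R_{\min}$, which proves the converse of (a).

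Next choose sequences $x_j\to x_\infty$, $z_j\to z_\infty$ and $y_j\to y_\infty$ in $M\setminus D$, with all their terms distinct. With indices in $\mathbb N\cup\{\infty\}$, let $R$ consist of all pairs $(z_j,y_j)$, together with all pairs $(x_i,z_j)$ and $(x_i,y_j)$ except those with $i=j<\infty$. This relation is irreflexive and transitive. It is closed because the omitted index pairs are isolated in $(\mathbb N\cup\{\infty\})^2$. It has $n$-crowns for all $n$. By Lemma 4.2, it belongs to $\mathcal R(E)$ only if $E$ is nonflat. $\square$

The next example shows that the number three in Corollary 3.6(c) is optimal, even for a linear single-valued objective.

**Example 4.1** Let $X=Y=\mathbb R^3$, let $C=\{y:y_3\ge(y_1^2+y_2^2)^{1/2}\}$, $k=(0,0,1)$ and $E=\{y\in C:y_3\ge1\}$. Let $M$ be the closed Euclidean ball of radius $3$ about the origin, and let $F(x)=\{x\}$. For distinct unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^2$, put

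$$z_j=(\omega_j,1),\qquad y_j=2z_j,\qquad x_j=\varepsilon k-z_j.$$

Then $y_j-z_j\in E$ and $y_j-x_j=3z_j-\varepsilon k\notin C$. For small $\varepsilon>0$ and $i\ne j$, we also have $z_j-x_i=(\omega_i+\omega_j,2-\varepsilon)\in E$. So the dominance relation has crowns of every size. The same is true of its inverse, by the symmetry $x\mapsto-x$.

By Lemma 4.2, no admissible mapping ordered by an interior or flat improvement set has the same solution mapping. This excludes every closed improvement set in the plane.

### 4.2 Flat Improvement Sets

When $E$ meets one facet, the additional law says that finitely many scalar comparisons fit between $R\circ R$ and $R$. Relations of the form $f(x)\le g(y)$, with the componentwise order of $\mathbb R^m$, are those studied in the theory of biorder dimension [5].

**Theorem 4.3** *Let $E$ be flat with $\kappa(E)=1$. For every $R\in\mathcal R(E)$ there are $m\in\mathbb N$ and continuous $f,g:M\to\mathbb R^m$ such that*

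$$R\circ R\subseteq\{(x,y):f(x)\le g(y)\}\subseteq R.\tag{4.2}$$

*Conversely, if $\dim Y\ge3$, then every closed irreflexive relation with this property belongs to $\mathcal R(E)$.*

*Proof* Let $\mathcal L(E)=\{\ell\}$ and $e_0\in E\cap\operatorname{bd}C$.

*Necessity.* Let $R=R_E^l(F)$ and $K=\{e_0\}\cup(E\cap(F(M)-F(M)))$. Take $e,e'\in K$. If one of them lies in $\operatorname{int}C$, then $e+e'\in\operatorname{int}E$. Otherwise $\ell(e)=\ell(e')=0$, and every $b$ near $e+e'$ with $\ell(b)\ge0$ lies in $e'+C\subseteq E$. By compactness, there is $\delta>0$ such that

$$d(b,K+K)\le3\delta,\ \ \ell(b)\ge0\quad\Longrightarrow\quad b\in E.\tag{4.3}$$

Let $c_1,\dots,c_m$ be a $\delta$-net of $F(M)$. Choose $\lambda>0$ with $\ell(q-p)\le\lambda\delta$ for all $p,q\in F(M)$. Define the continuous functions

$$f_j(x)=\min_{p\in F(x)}\big[\ell(p)+\lambda\,(d(c_j-p,K+K)-\delta)^+\big],$$

$$g_j(y)=\min_{q\in F(y)}\big[\ell(q)+\lambda\,(\|c_j-q\|-\delta)^+\big].$$

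If $(x,y)\in R\circ R$, then for each $q\in F(y)$ there is $p\in F(x)$ with $q-p\in K+K$. This gives $\ell(p)\le\ell(q)$ and $d(c_j-p,K+K)\le\|c_j-q\|$, so $f(x)\le g(y)$.

Now assume $f(x)\le g(y)$ and let $q\in F(y)$. Choose $j$ with $\|c_j-q\|\le\delta$. Then $f_j(x)\le\ell(q)$. A minimizer $p$ for $f_j(x)$ therefore satisfies $\ell(q-p)\ge0$ and $d(c_j-p,K+K)\le2\delta$. By (4.3), $q-p\in E$. Hence $(x,y)\in R$.

*Sufficiency.* Let $R$ be closed and irreflexive and satisfy (4.2). Then $R$ is transitive. Put $Q=R\cup\Delta$.

*Step 1: a planar representation.* Let $Y_1$ be a three-dimensional subspace containing $k$ and $e_0$. For large $t$, the vector $v=k-te_0$ is not in $C$. Since $\ell(v)=1$, we have $\mathbb Rv\cap C=\{0\}$. Let $\pi(y)=y-\ell(y)v$ be the projection of $Y_1$ onto the plane $Z=Y_1\cap\ker\ell$. By compactness of the unit sphere of $Y_1$, there is $\theta>0$ with

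$$\|c\|\le\theta\|\pi(c)\|\qquad\text{for all }c\in C\cap Y_1.\tag{4.4}$$

It follows that $\tilde C=\pi(C\cap Y_1)$ is a closed, convex, pointed and solid cone in $Z$, and that $\tilde E=\pi(E\cap Y_1)\subseteq\tilde C\setminus\{0\}$ is a closed improvement set.

On $M\times\{0,1\}$, the relation $\{((x,0),(y,1)):(x,y)\in Q\}$ forms a threshold pair with the empty relation. Theorem 3.3(a) therefore gives admissible $G_0,G_1:M\rightrightarrows Z$ such that

$$(x,y)\in Q\iff G_1(y)\subseteq G_0(x)+\tilde E.\tag{4.5}$$

*Step 2: a local construction.* Fix $j\le m$ and $a\in M$. We construct a neighbourhood $A$ of $a$ and an admissible $H$ such that $R\subseteq R_E^l(H)$ and

$$x\in A,\ \ (x,y)\notin Q,\ \ f_j(x)>g_j(y)\quad\Longrightarrow\quad(x,y)\notin R_E^l(H).\tag{4.6}$$

Take $h$ from (3.2), vanishing on an open set $U\ni a$, and let $A\subseteq U$ be a closed neighbourhood of $a$. With $c$ a bound for $|f_j|$ and $|g_j|$, put

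$$\alpha(z)=\max\big(\{-c\}\cup\{f_j(x):x\in A,\ (x,z)\in Q\}\big),$$

$$\beta(z)=\min\big(\{c\}\cup\{g_j(y):(z,z')\in Q,\ (z',y)\in R\text{ for some }z'\notin U\}\big).$$

Both functions are increasing. By compactness, $\alpha$ is upper and $\beta$ is lower semicontinuous. For $x,z',y$ as in these formulas we have $x\ne z'$, so $(x,y)\in R\circ R$. Hence $\alpha\le\beta$ by (4.2). Lemma 2.2(ii) gives a continuous increasing $\varphi$ such that

$$\varphi\ge f_j\ \text{ on }A,\qquad \varphi(z)\le g_j(y)\ \text{ if }z\notin U\text{ and }(z,y)\in R.\tag{4.7}$$

Define $H(x)=T(x)\cup S(x)\cup\{p(x)\}$, where

$$\begin{aligned}T(x)&=G_1(x)+g_j(x)v,\\ S(x)&=G_0(x)+[-L_1,L_1]\,v+L_2h(x)k,\\ p(x)&=(h(x)-L_3)e_0+\varphi(x)k.\end{aligned}$$

We choose $L_1,L_2,L_3$ large, in this order, so that the following statements hold for all $(z,y)\in R$.

- If $z\in U$, then $T(y)\subseteq S(z)+E$. Indeed, by (4.5), each point of $T(y)$ has the form $b+(g_j(y)-\ell(e))v+e$ with $b\in G_0(z)$ and $e\in E\cap Y_1$. The coefficient of $v$ is uniformly bounded by (4.4), which determines $L_1$.
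- $S(y)\subseteq S(z)+E$. This follows from (2.1) and (3.2) for large $L_2$.
- If $z\notin U$, then $T(y)\subseteq p(z)+E$. Indeed, for $q\in T(y)$ we have $q-p(z)=L_3e_0+d$, where $d$ is uniformly bounded and $\ell(d)=g_j(y)-\varphi(z)\ge0$. As $e_0$ is flat, $(L_3-1)e_0+d\in C$ for large $L_3$.

Also $p(y)-p(z)\in E$, since $h(y)-h(z)\ge1$ and $\varphi$ is increasing. Thus $R\subseteq R_E^l(H)$.

Under the hypotheses of (4.6), use (4.5) to choose $q\in T(y)$ with $\pi(q)\notin G_0(x)+\tilde E$. Since $h(x)=0$ and $(x,x)\in Q$,

$$\pi(S(x)\cup T(x))=G_0(x)\cup G_1(x)\subseteq G_0(x)+\tilde C.$$

So $q\notin(S(x)\cup T(x))+E$. Moreover, $\ell(q-p(x))=g_j(y)-\varphi(x)<0$ by (4.7). This proves (4.6).

*Step 3: gluing.* For each $j$, cover $M$ by finitely many of the sets $A$, and list all the resulting mappings as $H_1,\dots,H_r$. If $(x,y)\notin Q$, then $f_j(x)>g_j(y)$ for some $j$, by (4.2). So (4.6) and irreflexivity give $R=\bigcap_nR_E^l(H_n)$.

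Put $F(x)=\bigcup_n(H_n(x)+ntv)$. Since $\pm v\notin C$, for large $t$ no difference of points with different indices $n$ lies in $C$. Hence $R_E^l(F)=\bigcap_nR_E^l(H_n)=R$. $\square$

This settles the case of translated cones in dimension at least three.

**Corollary 4.4** *Let $\dim Y\ge3$ and $E=e+C$ with $e\in C\setminus\{0\}$. Then $\mathcal R(E)$ equals*

- (a) *$\mathcal R_{\min}$ if $e\in\operatorname{int}C$;*
- (b) *the class of closed irreflexive relations satisfying (4.2) if $e$ is a flat boundary point;*
- (c) *$\mathcal R_{\max}$ if $e$ is any other boundary point.*

*Proof* Cases (a) and (c) follow from Theorem 4.1. Let $e$ be flat, with $\ell$ and $V$ as in Definition 2.2, and let $e+c\in\operatorname{bd}C$ with $c\in C$. A supporting functional at $e+c$ vanishes at both $e$ and $c$, so it equals $\ell$. The neighbourhood $V+c$ shows that $e+c$ is flat. Thus $\kappa(E)=1$, and Theorem 4.3 applies. $\square$

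The last theorem shows that the flat improvement sets do not all give the same class.

**Theorem 4.5** *Let $M$ be uncountable, and let $E$ and $E'$ be flat improvement sets, possibly for different spaces and cones. If $\mathcal R(E)\subseteq\mathcal R(E')$, then $\kappa(E)\le\kappa(E')$.*

*Proof* Since $\kappa(E')\ge1$, it suffices to show that $\kappa(E')\ge n$ for each integer $n$ with $2\le n\le\kappa(E)$. Choose $e_1,\dots,e_n\in E\cap\operatorname{bd}C$ with distinct supporting functionals $\ell_1,\dots,\ell_n$. Any two of these are linearly independent, because both equal $1$ at $k$. So for each pair $\nu=(a,b)$ in $\Pi=\{(a,b):1\le a<b\le n\}$, there is $d_\nu\in Y$ with $\ell_a(d_\nu)=1$ and $\ell_b(d_\nu)=-1$.

Let $D$ be the closed ball of radius $1+3\max_a\|e_a\|$ about the origin in the span of $k$, the $e_a$ and the $d_\nu$. The set $M$ contains a Cantor set, which maps continuously onto the compact set $D^n$. Extend this map to $M$ by Tietze's theorem, and let $F(x)$ be the set of its $n$ components. Then $F$ is admissible, and every nonempty subset of $D$ with at most $n$ points is a value of $F$.

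By hypothesis, $R=R_E^l(F)$ equals $R_{E'}^l(F')$ for some admissible $F'$. Apply Lemma 4.2 to $F'$ and $E'$, and let $N$ be the number of colours. Fix an integer $m>N^n$ and put $J=\{1,\dots,m\}^\Pi$. For $j\in J$, let $w_j=\varepsilon\sum_\nu j_\nu d_\nu$. If $\varepsilon>0$ is small, there are points of $M$ with

$$F(y_j)=\{w_j\},\qquad F(z_{ja})=\{w_j-e_a\},\qquad F(x_j)=\{w_j+\varepsilon k-3e_b:1\le b\le n\}.$$

Each $(x_j,z_{ja},y_j)$ is a hook, since $e_a\in E$ and $3e_b-\varepsilon k\notin C$ for all $b$. Furthermore,

$$(w_j-e_a)-(w_i+\varepsilon k-3e_a)=e_a+(e_a+w_j-w_i-\varepsilon k).$$

As $e_a$ is flat, for small $\varepsilon$ we obtain

$$\ell_a(w_j-w_i)\ge\varepsilon\quad\Longrightarrow\quad(x_i,z_{ja})\in R.\tag{4.8}$$

By the pigeonhole principle, there is $J'\subseteq J$ with $|J'|\ge|J|/N^n>|J|/m$ on which the colour of $(x_j,z_{ja},y_j)$ depends only on $a$. Let $\ell'_a\in\mathcal L(E')\cup\{0\}$ be the functional of this colour, and write $q_j=q(x_j,y_j)$.

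Fix $\nu=(a,b)\in\Pi$. Since $|J'|>|J|/m$, two elements $i,j\in J'$ differ only in the coordinate $\nu$, say $i_\nu<j_\nu$. By (4.8), both $(x_i,z_{ja})$ and $(x_j,z_{ib})$ lie in $R$. Now (4.1) gives

$$\ell'_b(q_j-q_i)<0<\ell'_a(q_j-q_i).$$

Hence $\ell'_1,\dots,\ell'_n$ are nonzero and pairwise distinct, so $\kappa(E')\ge n$. $\square$

**Example 4.2** For $m\ge2$, let $C=\mathbb R^m_+$ and $E=\{e_1,\dots,e_m\}+C$, where $e_a$ has coordinate $a$ equal to $0$ and all others equal to $1$. Every point of $E$ has at most one zero coordinate, so $E$ is flat with $\kappa(E)=m$. By Theorems 4.1 and 4.5, these sets give pairwise different classes on $M=[0,1]$, all strictly between $\mathcal R_{\min}$ and $\mathcal R_{\max}$.

**Remark 4.1** All three examples in [21] use an improvement set $(c,0)+\mathbb R^2_+$ with $c>0$. Such a set is flat with one facet. Its relations therefore obey the additional law (4.2), and on an interval they form neither extreme class. Making the second threshold positive shrinks the class to $\mathcal R_{\min}$. Adding a third objective with threshold zero enlarges it to $\mathcal R_{\max}$.

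## 5 Conclusions

We studied the dominance relations that a closed improvement set induces through continuous compact-valued objectives on a compact set. If this set has at least three accumulation points, then closedness, irreflexivity and transitivity are the only laws exactly when the improvement set contains a nonflat boundary point of the cone. We found the precise additional law for interior improvement sets, and for flat ones with a single facet in dimension at least three. The representations reduce every such problem to a convex-valued one with three objectives and the same solution mappings, and three is optimal among closed improvement sets.

We have not described $\mathcal R(E)$ exactly for flat $E$ when $\dim Y=2$ or $\kappa(E)\ge2$. These cases remain open, as do the extensions to nonclosed improvement sets and to noncompact decision sets.
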